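\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TAP}{\mathrm{TAP}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\K}{\mathcal K}

\title{Optimality of the TAP Free Energy and a Sharp Rank--Accuracy Tradeoff in Spherical Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a variational formula can represent the free energy of the Bayes-optimal spherical linear model with $p$ coefficients, $n\sim\alpha p$ samples and Gaussian design. Liu and Yu proved that the TAP formula, a maximum over one vector, has error $O_P(p^{-1})$. We consider all rotation-invariant formulas that maximize over $r$ vectors and use the likelihood only on their span. For every limit $\kappa$ of $r/p$, we find the smallest possible error, including its constant. The error, multiplied by $p$, is asymptotically no more concentrated than a Gaussian variable with an explicit variance $\sigma_\kappa^2$, and a TAP functional with a spectral correction attains this bound. The objective is arbitrary when $\kappa<1/2$ and has a polynomially bounded Lipschitz constant otherwise. Consequently, TAP with a deterministic recentering is optimal among all formulas with $o(p)$ vectors. When $n<p$, even $p-n$ vectors give no improvement. An error of $o_P(p^{-1})$ is attainable exactly when $r/p\to1$. For $r=o(p)$, we also find the optimal error when finitely many spectral moments of the design are supplied. The lower bounds come from a deformation of the design that raises all variational optima at once and lowers the free energy.
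\end{abstract}

\section{Introduction}
The evidence of a Bayesian linear model is an integral over all regression coefficients. Variational methods replace this integral by a maximum over a few order parameters, such as a candidate posterior mean. When the sample size is proportional to the dimension, the naive mean-field objective is in general wrong at leading order. The standard remedy is the Onsager correction of Thouless, Anderson and Palmer (TAP) \cite{TAP,Plefka}, which has been justified in several inference problems \cite{CFLM,FMM}.

The theory is especially precise for the uniform prior on a sphere. Qiu and Sen established the TAP formula at large noise \cite{QS}, and Yu and Liu extended it to every noise level \cite{YL}. Liu and Yu then proved that the normalized TAP error is $O_P(p^{-1})$, although the free energy itself fluctuates on the scale $p^{-1/2}$ \cite{LY}. They asked whether the rate $p^{-1}$ can be improved.

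A lower bound for that one functional would answer only part of the question, because the functional can be refined in several ways. One can add finite-size terms to the Onsager correction. One can use several vector order parameters, as is done for coupled spherical systems \cite{BFK}. One can treat a positive fraction of the extreme eigendirections separately, as in the recent proof of a TAP formula by Belius, Briend and Fomichov \cite{BBF}. Finally, one can insert empirical spectral moments into the Plefka expansion \cite{Maillard}. These works concern the leading order of the free energy, and they do not say whether such refinements help at order $p^{-1}$.

Lower bounds on the number of variational directions are known for sparse Gaussian process regression \cite{BRW,NSZ}. They concern a particular objective, the evidence lower bound. A TAP-type objective need not bound the evidence from either side, and it can cancel any deterministic bias. The present paper therefore lets the objective be arbitrary. We determine the best accuracy that a given number of order parameters can achieve, and show that TAP is already optimal unless that number is proportional to $p$.

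\subsection{Problem setup and notation}
We follow the normalization of \cite{LY}. The observations are
\begin{align*}
Y=X\beta^\star+W,
\end{align*}
where $X\in\R^{n\times p}$ has i.i.d.\ $N(0,1/n)$ entries, $\beta^\star$ is uniform on $S^{p-1}(\sqrt p)$, $W\sim N(0,\Delta I_n)$, and the three are independent. The noise level $\Delta>0$ is fixed, and $\alpha_p:=n/p=\alpha+O(p^{-1/2})$ with $\alpha\in(0,\infty)$. This design satisfies the spectral assumption of \cite{LY}. With $\E_\beta$ denoting the uniform average over the sphere, the free energy is
\begin{align*}
F_p^S:=\frac1p\log\E_\beta\exp\left\{-\frac{\|Y-X\beta\|^2}{2\Delta}\right\}.
\end{align*}
The TAP optimum is $F_\TAP:=\max_{\|a\|<\sqrt p}f_\TAP(a)$, where
\begin{align*}
f_\TAP(a)&:=-\frac{\|Y-Xa\|^2}{2\Delta p}+\mathsf O_p\left(\frac{\|a\|^2}{p}\right),&
\mathsf O_p(q)&:=\frac12\log(1-q)-\frac{\alpha_p}2\log\left(1+\frac{1-q}{\alpha_p\Delta}\right).
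\end{align*}

Put $S:=X^\top X$, $b:=X^\top Y/\sqrt p$ and $y:=\|Y\|^2/p$. Let $\widehat\mu$ be the empirical spectral distribution of $S$, and let $\mu$ be its Marchenko--Pastur limit. The law $\mu$ has an atom of mass $(1-\alpha)_+$ at zero and a smooth positive density $\mu'$ on $(\lambda_-,\lambda_+)$, where $\lambda_\pm:=(1\pm\alpha^{-1/2})^2$. Moreover, $\|S\|_\op\to\lambda_+$ in probability \cite{BS}. We write $f(x):=\log(x+\Delta)$. The variable $Z$ is standard normal, with distribution function $\Psi$. Constants $c,C>0$ do not depend on $p$.

If $U\in\R^{p\times r}$ has orthonormal columns, then
\begin{align*}
\frac1p\|Y-\sqrt p\,XUx\|^2=y-2\langle U^\top b,x\rangle+x^\top U^\top SUx,\qquad x\in\R^r.
\end{align*}
The restrictions of the likelihood to $r$-dimensional subspaces are thus described by $y$ and the compact set
\begin{align*}
\K_r(S,b):=\left\{(U^\top SU,\,U^\top b):U\in\R^{p\times r},\ U^\top U=I_r\right\}.
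\end{align*}

\begin{defn}[Variational formulas]\label{def:formula}
A \emph{variational formula of rank $r$} is a statistic
\begin{align}
T_p=\sup_{(S_0,b_0)\in\K_r(S,b)}\Phi_p(y,S_0,b_0),\label{eq:formula}
\end{align}
where $\Phi_p$ is any deterministic function with values in $[-\infty,\infty]$ for which $T_p$ is Lebesgue measurable. A sequence of formulas is \emph{regular} if, for some fixed $C$, each $\Phi_p(y,\cdot,\cdot)$ is finite and $p^C$-Lipschitz in the norm $\|S_0\|_\op+\|b_0\|$.
\end{defn}

The objective may depend on $n$, $p$ and $\Delta$ in any way. The definition covers the supremum over $a_1,\ldots,a_r\in\R^p$ of any function of $\|Y\|^2$ and the inner products
\begin{align*}
\langle a_i,a_j\rangle,\qquad\langle Xa_i,Xa_j\rangle,\qquad\langle Y,Xa_i\rangle.
\end{align*}
Constraints such as Plefka's condition are encoded by the value $-\infty$. For every $r\ge1$, the TAP optimum is the regular formula with objective
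\begin{align}
\Phi_\TAP(y,S_0,b_0):=\sup_{x\in\R^r,\ \|x\|<1}\left\{-\frac{y-2\langle b_0,x\rangle+x^\top S_0x}{2\Delta}+\mathsf O_p(\|x\|^2)\right\}.\label{eq:phitap}
\end{align}
At the other extreme, $F_p^S$ is itself a regular formula of rank $p$.

\subsection{Contributions and main results}
The best previous estimate is the upper bound $F_p^S-F_\TAP=O_P(p^{-1})$ of \cite{LY}. We add three results.
\begin{itemize}
\item \emph{Optimality of TAP.} After a deterministic shift of order $p^{-1}$, TAP has the smallest asymptotic error among all formulas of rank $o(p)$. No change of the Onsager term or of the rest of the objective can improve even the constant.

\item \emph{The exact tradeoff between rank and accuracy.} For every limit of $r/p$, we identify the optimal error distribution and construct a formula that attains it. The rate $p^{-1}$ persists until the order parameters span almost the whole space.

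\item \emph{Spectral corrections of finite order.} Access to the first $d$ empirical spectral moments removes exactly the first $d$ terms of a series for the optimal variance. The rate is again unchanged.
\end{itemize}

The lower bounds rest on a simple observation: a supremum increases when its domain grows. We construct a flow on the data along which $\K_r(S,b)$ grows, the ridge value stays fixed, and $\log\det(S+\Delta I_p)$ increases. Every variational optimum then rises while the free energy falls. The flow changes the law of the data only at bounded Fisher information, so the difference cannot concentrate. For $r\ge p/2$ our flow does not give exact inclusion, and we restore it, one point of $\K_r$ at a time, by a superpolynomially small correction.

Several ingredients have known sources. The reduction to a ridge problem is due to \cite{YL,LY}. Constant-order Gaussian corrections, and their expression through a log-determinant, are familiar from spin glasses \cite{ALR,BL}. Our description of $\K_r$ extends the Fan--Pall theorem \cite{FP} by applying theorems of Amer and Witt \cite{Amer,Witt}. Transporting eigenvalues and integrating by parts is standard for log-gases \cite{Joh,LLW}. Chatterjee developed the general method of proving fluctuation lower bounds through a nearly undetectable perturbation \cite{Chat}. The new step is to find a perturbation that is monotone for all objectives simultaneously and loses nothing in the constant.

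For $\kappa\in[0,1]$, let $\gamma_\kappa$ be the smallest $x\ge\lambda_-$ with $\mu([0,x])\ge\kappa$, and define
\begin{align}
\rho_\kappa:=\frac{\sqrt{\lambda_++\Delta}-\sqrt{\gamma_\kappa+\Delta}}{\sqrt{\lambda_++\Delta}+\sqrt{\gamma_\kappa+\Delta}},\qquad
\sigma_\kappa^2:=-\frac12\log\left(1-\rho_\kappa^2\right).\label{eq:sigma}
\end{align}
The first theorem is the lower bound.

\begin{thm}[Lower bound for all variational formulas]\label{thm:lower}
Let $T_p$ be variational formulas of rank $r=r_p\ge1$, where $r/p\to\kappa\in[0,1)$. If $\kappa\ge1/2$, assume that they are regular. Then, for every $t>0$,
\begin{align}
\limsup_{p\to\infty}\Prob\left(p|F_p^S-T_p|\le t\right)\le\Prob\left(\sigma_\kappa|Z|\le t\right).\label{eq:lower}
\end{align}
In particular, $\liminf_{p\to\infty}p^2\,\E(F_p^S-T_p)^2\ge\sigma_\kappa^2>0$.
\end{thm}

The second theorem shows that equality is possible for all $t$ at once.

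\begin{thm}[Attainment of the bound]\label{thm:upper}
Suppose that $1\le r\le p$ and $r/p\to\kappa\in[0,1]$. There are regular formulas $T_p$ of rank $r$ such that
\begin{align*}
p(F_p^S-T_p)\xrightarrow{d}N(0,\sigma_\kappa^2).
\end{align*}
If $\kappa\le(1-\alpha)_+$, one can take $T_p=F_\TAP+c_p/p$ with a bounded deterministic sequence $c_p$.
\end{thm}

The function $\kappa\mapsto\sigma_\kappa$ is constant on $[0,(1-\alpha)_+]$. In an underdetermined model, $p-n$ order parameters therefore do no better than one. Beyond that point $\sigma_\kappa$ decreases strictly, and $\sigma_\kappa\asymp(1-\kappa)^{2/3}$ as $\kappa\uparrow1$. The proofs apply along subsequences, so regular formulas can have error $o_P(p^{-1})$ if and only if $r/p\to1$. The special case $T_p=F_\TAP$ of Theorem~\ref{thm:lower} shows that the rate in \cite{LY} is sharp.

The last theorem gives the objective some global information about the design.

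\begin{thm}[Formulas with empirical spectral moments]\label{thm:moments}
Fix $d\ge1$ and let $1\le r=o(p)$. Allow $\Phi_p$ in \eqref{eq:formula} to depend in any way on $\Tr S,\ldots,\Tr S^d$ as well. Then \eqref{eq:lower} holds with $\sigma_\kappa$ replaced by $\sigma_{0,d}$, where
\begin{align*}
\sigma_{0,d}^2:=\frac12\sum_{j>d}\frac{\rho_0^{2j}}{j}.
\end{align*}
Some formula of this kind with rank one satisfies $p(F_p^S-T_p)\xrightarrow{d}N(0,\sigma_{0,d}^2)$.
\end{thm}

This includes Plefka expansions of any fixed order evaluated with empirical moments. The case $d=1$ includes the evidence lower bound over all trial laws that are invariant under the rotations fixing some $r$-dimensional subspace.

\subsection{Future directions}
Our theorems restrict the form of a variational formula and make no claim of computational hardness. The proof uses the fact that \eqref{eq:formula} is a pure maximization. Saddle-point formulas with a minimization over vectors may have a different tradeoff. We do not know whether regularity is needed for $\kappa\ge1/2$, or what replaces Theorem~\ref{thm:moments} when $\kappa>0$. Non-Gaussian designs would require a substitute for Gaussian integration by parts. Product priors would require a class of objectives without rotational symmetry.

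\section{Subspace Restrictions and a Monotone Flow}
In this section we describe the set $\K_r(S,b)$ and construct a flow that enlarges it. Both steps use the functions
\begin{align*}
m_{S,b}(z):=b^\top(S-z)^{-1}b,\qquad
\theta_{S,b}(z):=\mathcal N_S(z)+\frac1\pi\arctan m_{S,b}(z),
\end{align*}
where $z$ is real and outside the spectrum, and $\mathcal N_S(z)$ counts the eigenvalues of $S$ below $z$. The \emph{phase} $\theta_{S,b}$ is nondecreasing. It runs from $0$ at $-\infty$ to the dimension of $S$ at $+\infty$. We drop the subscripts when $(S,b)$ is the observed pair.

The following refinement of the estimates in \cite{LY} tells us which quantities the flow should preserve.

\begin{lem}[Constant-order expansion]\label{lem:expansion}
There are statistics $\Theta_p$, depending only on $(y,m(-\Delta),m'(-\Delta))$, and deterministic numbers $c_p^\circ$ such that
\begin{align*}
pF_\TAP=\Theta_p+o_P(1),\qquad pF_p^S=\Theta_p-\frac12\Tr f(S)+c_p^\circ+o_P(1).
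\end{align*}
\end{lem}

Appendix~\ref{app:expansion} contains the proof.

\subsection{Interlacing with an External Field}
Fan and Pall showed that Cauchy's interlacing inequalities characterize the compressions of a symmetric matrix \cite{FP}. We need a version that also prescribes the compression of a vector. It follows from two classical theorems.
\begin{itemize}
\item \emph{Witt's theorem} \cite{Witt}. Let $a_1,\ldots,a_j\in\R(z)$ be nonzero, with $j\ge3$. If their values are not all of one sign, for all but finitely many real $z$, then $\sum_ia_ix_i^2$ has a nontrivial zero over $\R(z)$.
\item \emph{Amer's theorem} \cite{Amer}. Let $q_0,q_1$ be real quadratic forms. If $q_1-zq_0$ vanishes on an $r$-dimensional subspace over $\R(z)$, then $q_0$ and $q_1$ both vanish on some real $r$-dimensional subspace.
\end{itemize}
Since \cite{Amer} is a dissertation, we include a proof in Appendix~\ref{app:amer}. Related criteria appear for higher-rank numerical ranges \cite{LS} and for real intersections of two quadrics \cite{JS}.

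\begin{lem}[Phase criterion]\label{lem:phase}
Let $1\le r\le p-2$ and $b\ne0$. A symmetric $r\times r$ matrix $S_0$ and a vector $b_0\in\R^r$ satisfy $(S_0,b_0)\in\K_r(S,b)$ if and only if
\begin{align}
0\le\theta_{S,b}(z)-\theta_{S_0,b_0}(z)\le p-r\qquad\text{for almost every }z\in\R.\label{eq:phase}
\end{align}
\end{lem}

\begin{proof}
On $\R^p\times\R^r$, consider the forms and the hyperplane
\begin{align*}
q_0:=\|x\|^2-\|x_0\|^2,\qquad q_1:=x^\top Sx-x_0^\top S_0x_0,\qquad H:=\{\langle b,x\rangle=\langle b_0,x_0\rangle\}.
\end{align*}
The $r$-dimensional subspaces on which $q_0$ vanishes are exactly the graphs $\{(Ux_0,x_0)\}$ with $U^\top U=I_r$. Hence $(S_0,b_0)\in\K_r(S,b)$ if and only if $q_0$ and $q_1$ vanish on a common $r$-dimensional subspace of $H$.

Fix a real $z$ outside both spectra and put $j:=\mathcal N_S(z)-\mathcal N_{S_0}(z)$. The form $q_1-zq_0$ has $p-j$ positive and $r+j$ negative squares. For this form, $H$ is the orthogonal complement of the nonzero vector $((S-z)^{-1}b,(S_0-z)^{-1}b_0)$, at which the form takes the value $D:=m_{S,b}(z)-m_{S_0,b_0}(z)$. Therefore $q_1-zq_0$ vanishes on an $r$-dimensional subspace of $H$ precisely when
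\begin{align*}
0\le j\le p-r-1\ \text{ if }D>0,\qquad 1\le j\le p-r\ \text{ if }D<0,\qquad 0\le j\le p-r\ \text{ if }D=0.
\end{align*}
The difference of the phases equals $j$ plus a number in $(-1,1)$ with the sign of $D$. These conditions are thus the inequalities \eqref{eq:phase} at $z$. This proves necessity.

Now assume \eqref{eq:phase}. Over $\R(z)$, decompose the restriction of $q_1-zq_0$ to $H$ into a radical of dimension $j_0$, a sum of $j_1$ hyperbolic planes, and an anisotropic form. Suppose that $j_0+j_1\le r-1$. The anisotropic part then has dimension at least $(p+r-1)-2(r-1)\ge3$. By Witt's theorem, it is definite for all $z$ in some open interval. At all but finitely many points of that interval, the form vanishes on no subspace of $H$ of dimension greater than $j_0+j_1$. This contradicts \eqref{eq:phase}. Hence $j_0+j_1\ge r$, and Amer's theorem gives the common subspace.
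\end{proof}

Let $N:=\min\{n,p\}$. Call the data \emph{generic} if $X$ has rank $N$ and no eigenvector of $S$ with nonzero eigenvalue is orthogonal to $b$. This holds almost surely, and it forces the nonzero eigenvalues to be simple. For generic data,
\begin{align*}
m(z)=\sum_{i=1}^N\frac{w_i}{\lambda_i-z},\qquad 0<\lambda_1<\cdots<\lambda_N,\qquad w_i>0,
\end{align*}
and $\K_r(S,b)$ depends only on the \emph{spectral coordinates} $(\lambda,w)$. Near $z=\lambda_i$, the phase is a constant minus $\pi^{-1}\arctan(1/m)$. Apart from its fixed jump at zero, it is therefore smooth in $(\lambda,w,z)$ and jointly continuous up to $z=\pm\infty$. Along a curve of spectral coordinates,
\begin{align}
\dot m(z)=\sum_{i=1}^N\left\{\frac{\dot w_i}{\lambda_i-z}-\frac{w_i\dot\lambda_i}{(\lambda_i-z)^2}\right\},\qquad
\dot\theta(z)=\frac{\dot m(z)}{\pi(1+m(z)^2)}.\label{eq:velocity}
\end{align}
The first identity is a bijection between velocities $(\dot\lambda,\dot w)$ and real rational functions that vanish at infinity and have poles, of order at most two, only at the $\lambda_i$.

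\subsection{A Flow That Raises Every Variational Optimum}
By rotational invariance we may fix $\beta^\star$. The data are then functions of the standard Gaussian vector
\begin{align*}
\omega:=(\sqrt n\,X,\ W/\sqrt\Delta)\in\R^{np+n}.
\end{align*}

A \emph{profile} is a function $h$ that vanishes outside a compact interval $J=[\ell_1,\ell_2]\subset(\lambda_-,\lambda_+)$ and, on $J$, equals $(x-\ell_1)^{10}(\ell_2-x)^{10}$ times a smooth function without zeros. A \emph{pivot} for $h$ is a number $\lambda_*\in[0,\infty)\setminus J$ such that $(x-\lambda_*)h(x)\ge0$. Define
\begin{align*}
\psi(x):=\frac{h(x)}{\mu'(x)},\qquad\chi(x):=\sqrt{\frac{\psi(x)}{2(x-\lambda_*)}},\qquad\widetilde\chi(x):=\left(1-\frac{\lambda_*}{x}\right)\chi(x),
\end{align*}
all extended by zero outside $J$. These functions belong to $C_c^4(\R)$.

Set $k:=\lceil\log^2p\rceil$, and let $\mathsf T_j$ be the Chebyshev polynomials rescaled to $J$. Let $B\in\R^{p\times k}$ have columns $\chi_j(S)b$, where
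\begin{align*}
\chi_j(x):=\frac{\chi(x)\mathsf T_j(x)}{x(x+\Delta)},\qquad0\le j<k.
\end{align*}
Wherever $B$ has full column rank, put
\begin{align*}
\Pi:=B(B^\top B)^{-1}B^\top,\qquad P:=\chi(S)(I-\Pi)\chi(S)\succeq0,\qquad v:=\frac1pX\widetilde\chi(S)(I-\Pi)\chi(S).
\end{align*}
The vector field attached to $(h,\lambda_*)$ is
\begin{align*}
V:=\left(\sqrt n\,v,\ -v\beta^\star/\sqrt\Delta\right).
\end{align*}
In the original variables it reads $\dot X=v$ and $\dot W=-v\beta^\star$. Without $\Pi$, it would move each eigenvalue at speed $\psi(\lambda_i)/p$. The projection protects the ridge problem and gives $\dot m$ a prescribed sign. The next lemma confines the field to a region where it is well behaved.

\begin{lem}[Localization]\label{lem:local}
Fix finitely many profiles with pivots. There are smooth compactly supported functions $\tau=\tau_p:\R^{np+n}\to[0,1]$ with $\|\nabla\tau\|\le1$ and $\Prob(\tau=1)\to1$ such that the following hold for each profile and all large $p$, uniformly on a neighborhood of the support of $\tau$.
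\begin{enumerate}
\item[(i)] $\|X\|_\op\le C$, $\|W\|\le C\sqrt p$, and $\widehat\mu\to\mu$ weakly.
\item[(ii)] $B^\top B\succeq k^{-24}I_k$.
\item[(iii)] $b^\top\mathbf 1_I(S)b\ge k^{-4}$ for each fixed interval $I\subset J$ of positive length.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:flow}. Given profiles $h^{(l)}$ with fields $V^{(l)}$, and nonnegative $C^1$ functions $c_l$ near the support of $\tau$, define
\begin{align}
\widetilde V:=\tau\sum_lc_lV^{(l)}.\label{eq:field}
\end{align}
This field is $C^1$ with compact support, so it has a global flow $\omega\mapsto\omega_t$. A trajectory either is constant or stays in $\{\tau>0\}$. Theorem~\ref{thm:lower} needs only one profile, with $c_1=1$. We write $\partial_V$ for differentiation along $V$.

\begin{lem}[Invariants]\label{lem:invariants}
The flow of $\widetilde V$ preserves $Y$, $b$, $\Theta_p$ and genericity. For a single field $V$ and $\xi(z):=(S-z)^{-1}b$, we have $\partial_Vm=-\mathsf F$, where
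\begin{align}
\mathsf F(z):=\frac2p(z-\lambda_*)\,\xi(z)^\top P\,\xi(z).\label{eq:F}
\end{align}
For every fixed smooth $g$ on $[0,\infty)$, uniformly on the support of $\tau$,
\begin{align}
\partial_V\Tr g(S)=\frac2p\Tr\left\{g'(S)(S-\lambda_*)P\right\}=\int g'h\,dx+o(1).\label{eq:drift}
\end{align}
\end{lem}

\begin{proof}
Along $V$ we have $\dot Y=0$. The range of $B$ contains $\chi(S)b$, $\widetilde\chi(S)b$ and $\chi(S)\xi(-\Delta)$. Consequently,
\begin{align*}
Pb=P\xi(-\Delta)=0,\qquad\dot b=\frac1p\chi(S)(I-\Pi)\widetilde\chi(S)b=0,\qquad\dot S=\frac{(S-\lambda_*)P+P(S-\lambda_*)}{p}.
\end{align*}
Now $\dot m=-\xi^\top\dot S\xi$ and $(S-\lambda_*)\xi=b+(z-\lambda_*)\xi$, which gives \eqref{eq:F}. The function $\mathsf F$ has a double zero at $-\Delta$, so $\Theta_p$ is constant. The formula for $\dot S$ gives the first equality in \eqref{eq:drift}. Since $\Pi$ has rank $k$, that expression is $\int g'\psi\,d\widehat\mu+O(k/p)$, and Lemma~\ref{lem:local}(i) gives the second.

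It remains to check genericity. The flow has the form $\dot X=XA_t$ with $A_t$ continuous, so it preserves the rank of $X$. Suppose that at some time a unit vector $e\perp b$ is an eigenvector of $S$ with nonzero eigenvalue. Keep $e$ fixed, and set $\lambda:=e^\top Se$ and $\varepsilon:=\|Se-\lambda e\|$ along the trajectory. For Lipschitz $g$, the spectral theorem gives $g(S)e=g(\lambda)e+O(\varepsilon)$. Hence $\Pi e=O(\varepsilon)$ for each profile, and
\begin{align*}
\dot Se=\frac\tau p\sum_lc_l\psi^{(l)}(\lambda)\,e+O(\varepsilon),
\end{align*}
with constants that may depend on $p$. Gronwall's inequality for $(I-ee^\top)Se$ gives $\varepsilon=0$ at all times, forward and backward. The eigenvalue stays nonzero because each $\psi^{(l)}$ vanishes near zero. Thus nongeneric data form an invariant set, and so do generic data.
\end{proof}

\begin{lem}[Monotonicity]\label{lem:monotone}
Let $r/p\to\kappa<1$. The following hold for all large $p$ and all generic $\omega$.
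\begin{enumerate}
\item[(a)] Suppose that every pivot satisfies
\begin{align}
\mu([0,\lambda_*])>\kappa,\qquad\mu([0,\lambda_*))<1-\kappa.\label{eq:pivot}
\end{align}
Then $\K_r(S,b)$ is nondecreasing along the flow of $\widetilde V$.
\item[(b)] Let $\widetilde V=\tau V$ for one nonnegative profile with pivot $\lambda_*>\gamma_\kappa$, and let $T_p$ be regular formulas of rank $r$. There is a deterministic sequence $\epsilon_p\to0$ such that
\begin{align}
pT_p(\omega_t)\ge pT_p(\omega)-\epsilon_pt\qquad\text{for all }t\ge0.\label{eq:monotone}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that the trajectory lies in $\{\tau>0\}$.

(a) Let $z_-$ and $z_+$ be the smallest and largest pivots. By \eqref{eq:pivot}, at all times we have $\theta\ge r$ on $(z_-,\infty)$ and $\theta\le p-r$ on $(-\infty,z_+)$. For a positive pivot this uses Lemma~\ref{lem:local}(i). For a pivot at zero it uses $\dim\ker S=p-N$. Since $0\le\theta_{S_0,b_0}\le r$, the first inequality in \eqref{eq:phase} is automatic for $z>z_-$, and the second is automatic for $z<z_+$. By \eqref{eq:velocity} and \eqref{eq:F}, $\dot\theta\ge0$ for $z<z_-$ and $\dot\theta\le0$ for $z>z_+$. Both inequalities therefore persist, and Lemma~\ref{lem:phase} applies.

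(b) With $y$ fixed, $T_p$ is a $p^C$-Lipschitz function of the spectral coordinates in the metric $\|\lambda-\lambda'\|_\infty+\|\sqrt w-\sqrt{w'}\|$. It suffices to bound its lower right derivative at each point of the trajectory. Fix such a point and a maximizer $(S_0,b_0)$ in \eqref{eq:formula}. We will modify the velocity slightly so that this pair stays in $\K_r$ for a short time.

\medskip\noindent\textit{The required sign pattern.}
Let $D$ be the right-continuous version of $\theta-\theta_{S_0,b_0}$. It takes values in $[0,p-r]$ and has total variation at most $2p$. Also $D<1$ on $(-\infty,0)$. Since $\mu([0,\lambda_*))>\kappa$, we have $D\ge1$ on $[\lambda_*,\infty)$. Define
\begin{align*}
z_1:=\inf\{z:D(z)>p-r-1\},\qquad z_2:=\inf\{z>z_1:D(z)<1\},
\end{align*}
and continue by alternating the two conditions. Between consecutive points, $D$ changes by at least $p-r-2$. Their number is thus bounded in terms of $\kappa$. Keep the points below $\lambda_*$, and append $\lambda_*$ if their number is even. This gives $0\le z_1<\cdots<z_L\le\lambda_*$ with $L$ odd and $L\le L_0(\kappa)$. The polynomial $\Lambda(z):=\prod_j(z-z_j)$ satisfies
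\begin{align}
D\ge1\ \text{ where }\Lambda>0,\qquad D\le p-r-1\ \text{ where }\Lambda<0.\label{eq:slack}
\end{align}

\medskip\noindent\textit{A correction with this sign pattern.}
Apply Lemma~\ref{lem:local}(iii) to $L_0$ fixed disjoint closed subintervals of $J$. It provides $L$ eigenvalues in $J$, at mutual distance at least $c$, whose weights $w_i$ are at least $p^{-2}$. Let $Q$ be the monic polynomial with these roots, and set $G:=\mathsf FQ^2$.

Fix $\lambda_*<\ell'<\ell''<\ell_1$, and let $x_J$ and $R_J$ be the midpoint and half-length of $J$. The range of $B$ contains $\chi(S)u(S)b$ for every polynomial $u$ of degree less than $k-2$. Expanding $(x-z)^{-1}$ in powers of $x-x_J$ gives
\begin{align*}
\|(I-\Pi)\chi(S)\xi(z)\|\le C\left(\frac{R_J}{|x_J-z|}\right)^{k-2},\qquad z\in\mathbb C,\quad\operatorname{Re}z\le\ell''.
\end{align*}
The vector $\chi(S)\xi(z)$ has poles only in $J$. Hence $G$ is analytic and bounded by $Ce^{-ck}$ on this half-plane. By Cauchy's estimates, $G$ and its first $L_0$ derivatives are bounded on $(-\infty,\ell']$ by a deterministic number $\eta=Ce^{-ck}$.

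Let $G_0$ be the polynomial of degree less than $L$ that interpolates $G$ at $z_1,\ldots,z_L$. The interpolation remainder formula and Newton's formula give, for a constant $C_1\ge1$,
\begin{align*}
|G-G_0|\le\eta|\Lambda|\ \text{ on }(-\infty,\ell'],\qquad|G_0|\le C_1\eta\Lambda\ \text{ on }[\ell',\infty).
\end{align*}
Since $\mathsf F\ge0$ on $[\ell',\infty)$, the function
\begin{align*}
\mathsf F_1:=\mathsf F+\frac{C_1\eta\Lambda-G_0}{Q^2}
\end{align*}
satisfies $\Lambda\mathsf F_1\ge0$ on the real line, away from its poles. The added term vanishes at infinity, and its partial-fraction coefficients are $O(\eta)$. By \eqref{eq:velocity}, it represents a velocity of size $O(p^2\eta)$ in the metric above.

\medskip\noindent\textit{Comparison of the two curves.}
Freeze $\Lambda$, the value of $\tau$, and the indices of the roots of $Q$. The preceding construction is valid at all nearby spectral coordinates and is $C^1$ in them. Solve $\dot m=-\tau\mathsf F_1$ from the chosen point. Along this curve, $\Lambda\dot\theta\le0$. For small positive times the phase moves by less than one, uniformly in $z$. By \eqref{eq:slack}, both inequalities in \eqref{eq:phase} continue to hold. Thus $(S_0,b_0)$ stays in $\K_r$, and $T_p$ is at least its initial value.

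The true trajectory has initial velocity $\dot m=-\tau\mathsf F$. At time $t$ the two curves are within $Cp^2\eta t+o(t)$ of each other. The lower right derivative of $pT_p$ along the true trajectory is therefore at least $-Cp^{C+3}e^{-ck}$. This tends to zero because $k\ge\log^2p$.
\end{proof}

\section{Sharp Lower Bounds on the Variational Error}
We now deduce Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:moments}. Each profile yields an anti-concentration bound, and the choice of profile is then optimized.

For a $C^1$ vector field $A$ on Gaussian space, let $\delta(A):=\langle\omega,A\rangle-\operatorname{div}A$. If $A$ has compact support, the change-of-variables formula shows that the law of $\omega_t$ has density $\exp\int_0^t\delta(A)(\omega_{-s})\,ds$ with respect to the Gaussian law. Thus $\delta(A)$ is the score of the flow. Its limiting variance will be
\begin{align*}
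\mathcal I(h):=\int h(x)\,(\mathcal Hh)'(x)\,dx,\qquad\mathcal Hh(x):=\mathrm{p.v.}\int\frac{h(x')}{x-x'}\,dx'.
\end{align*}

\begin{lem}[Score of the flow]\label{lem:score}
In \eqref{eq:field}, suppose that $c_l\to1$ and $\|\nabla c_l\|\to0$ uniformly on the support of $\tau$. Put $h:=\sum_lh^{(l)}$. Then $\delta(\widetilde V)$ is uniformly integrable and converges in distribution to $N(0,\mathcal I(h))$.
\end{lem}

We prove this in Appendix~\ref{app:flow}. The next lemma is a one-sided, distributional form of the Cram\'er--Rao argument. It requires no differentiability of $T_p$.

\begin{lem}[Anti-concentration]\label{lem:anti}
In the setting of Lemma~\ref{lem:score}, suppose that $\int f'h\,dx>0$ and that the statistics $T_p$ satisfy \eqref{eq:monotone} for almost every $\omega$. Then \eqref{eq:lower} holds with $\sigma_\kappa$ replaced by
\begin{align*}
\sigma(h):=\frac{\int f'h\,dx}{2\sqrt{\mathcal I(h)}}.
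\end{align*}
\end{lem}

\begin{proof}
Let $\mathcal E_p:=pT_p-\Theta_p+\frac12\Tr f(S)-c_p^\circ$. By Lemma~\ref{lem:expansion}, $p(T_p-F_p^S)=\mathcal E_p+o_P(1)$. Lemma~\ref{lem:invariants} and \eqref{eq:monotone} give
\begin{align*}
\mathcal E_p(\omega_t)\ge\mathcal E_p(\omega)+\int_0^t\mathsf a_p(\omega_s)\,ds,\qquad\mathsf a_p:=\frac12\partial_{\widetilde V}\Tr f(S)-\epsilon_p.
\end{align*}
The functions $\mathsf a_p$ are continuous and uniformly bounded. By \eqref{eq:drift}, they converge in probability to $\frac12\int f'h\,dx$.

Let $\varphi$ be smooth and nondecreasing, with compactly supported derivative, and extend it continuously to $[-\infty,\infty]$. Apply $\varphi$ to the last inequality and take expectations. Subtracting $\E\varphi(\mathcal E_p)$, dividing by $t$, and letting $t\downarrow0$ at fixed $p$ yields
\begin{align*}
\E\left[\varphi(\mathcal E_p)\,\delta(\widetilde V)\right]\ge\E\left[\mathsf a_p\,\varphi'(\mathcal E_p)\right].
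\end{align*}
On the left we used the density of $\omega_t$, and on the right we used dominated convergence. Along any subsequence, we may pass to a further subsequence on which $(\mathcal E_p,\delta(\widetilde V))$ converges in law in $[-\infty,\infty]\times\R$. By Lemma~\ref{lem:score}, the limit has the form $(\mathcal E,\sqrt{\mathcal I(h)}\,Z)$, and
\begin{align}
\sigma(h)\,\E\varphi'(\mathcal E)\le\E[\varphi(\mathcal E)Z]=\int\varphi'(x)\,\E\left[Z\mathbf 1_{\{\mathcal E>x\}}\right]dx.\label{eq:limitineq}
\end{align}

Put $M(x):=\Prob(\mathcal E\le x)$. Among events of a given probability, an upper tail of $Z$ maximizes the integral of $Z$. Hence $\E[Z\mathbf 1_{\{\mathcal E>x\}}]\le\Psi'(\Psi^{-1}(M(x)))$. Since $\varphi'\ge0$ is arbitrary, \eqref{eq:limitineq} shows that $M$ is absolutely continuous on $\R$ and
\begin{align*}
\sigma(h)M'\le\Psi'\circ\Psi^{-1}\circ M\qquad\text{almost everywhere}.
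\end{align*}
Either $M$ is identically $0$ or $1$, or $\Psi^{-1}\circ M$ is finite and $1/\sigma(h)$-Lipschitz. In both cases,
\begin{align*}
\Prob(|\mathcal E|\le t)\le\sup_x\left\{\Psi\left(x+2t/\sigma(h)\right)-\Psi(x)\right\}=\Prob\left(\sigma(h)|Z|\le t\right).
\end{align*}
The portmanteau theorem completes the proof.
\end{proof}

To optimize over $h$, parametrize an interval $K=[x_K-R_K,x_K+R_K]\subset(-\Delta,\infty)$ by $x=x_K+R_K\cos\vartheta$. Let $\rho_K\in(0,1)$ solve $R_K(\rho_K+\rho_K^{-1})=2(x_K+\Delta)$. For $K=[\gamma_\kappa,\lambda_+]$, this is the number $\rho_\kappa$ in \eqref{eq:sigma}. We have the factorization
\begin{align}
z+\Delta=\frac{R_K}{2\rho_K}(1+\rho_K\phi)(1+\rho_K/\phi)\qquad\text{when }z=x_K+\frac{R_K}2\left(\phi+\phi^{-1}\right).\label{eq:joukowski}
\end{align}
Taking $\phi=e^{i\vartheta}$ gives $f=f_0+\sum_{j\ge1}f_j\cos j\vartheta$ on $K$, where
\begin{align}
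f_0=\log\frac{R_K}{2\rho_K},\qquad f_j=\frac{2(-1)^{j+1}\rho_K^j}{j}.\label{eq:coefficients}
\end{align}
Let $h$ be a sum of profiles supported in the interior of $K$, and write $h=\sum_{j\ge1}h_j\sin j\vartheta$. The classical formula for the finite Hilbert transform gives $\mathcal Hh=\pi\sum_jh_j\cos j\vartheta$ on $K$. For smooth $g=\sum_jg_j\cos j\vartheta$, orthogonality then yields
\begin{align}
\int g'h\,dx=\frac\pi2\sum_{j\ge1}jg_jh_j,\qquad\mathcal I(h)=\frac{\pi^2}2\sum_{j\ge1}jh_j^2,\qquad\sigma(h)=\frac{\sum_jjf_jh_j}{\sqrt{8\sum_jjh_j^2}}.\label{eq:chebyshev}
\end{align}
These expressions are continuous in the Sobolev space $H_0^1(0,\pi)$ of the variable $\vartheta$, away from $h=0$.

Every smooth function on $[0,\pi]$ that is positive inside and zero at the endpoints is an $H^1$ limit of nonnegative profiles supported in the interior of $K$, provided $K\subset[\lambda_-,\lambda_+]$. Indeed, multiply it by $\iota(\vartheta/\epsilon)\iota((\pi-\vartheta)/\epsilon)$ and let $\epsilon\downarrow0$. Here $\iota(t)=(t-1)_+^{10}$ for $t\le3/2$, $\iota(t)=1$ for $t\ge2$, and $\iota$ is smooth and positive on $(1,\infty)$.

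\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $K=[\gamma_\kappa,\lambda_+]$ and a nonnegative profile $h$ supported in its interior. Suppose first that $\kappa<1/2$. If $\mu(\{0\})>\kappa$, the pivot $\lambda_*=0$ satisfies \eqref{eq:pivot}. Otherwise $\mu([0,\gamma_\kappa])=\kappa$, and any pivot slightly above $\gamma_\kappa$ satisfies it. Since $y$ is constant along the flow, Lemma~\ref{lem:monotone}(a) gives \eqref{eq:monotone} with $\epsilon_p=0$, for every objective. If $\kappa\ge1/2$, choose $\lambda_*\in(\gamma_\kappa,\ell_1)$ and use Lemma~\ref{lem:monotone}(b). In either case Lemma~\ref{lem:anti} applies to $\widetilde V=\tau V$.

The function
\begin{align*}
h_\star:=\sum_{j\ge1}f_j\sin j\vartheta=2\arg\left(1+\rho_\kappa e^{i\vartheta}\right)
\end{align*}
is positive on $(0,\pi)$, so it is an $H^1$ limit of such profiles. By \eqref{eq:coefficients} and \eqref{eq:chebyshev},
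\begin{align*}
\sigma(h_\star)^2=\frac18\sum_{j\ge1}jf_j^2=\frac12\sum_{j\ge1}\frac{\rho_\kappa^{2j}}j=\sigma_\kappa^2.
\end{align*}
Letting $h\to h_\star$ proves \eqref{eq:lower}. The second-moment bound follows by integrating tail probabilities and using Fatou's lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:moments}]
Take $K=[\lambda_-,\lambda_+]$. Since $\kappa=0$, a profile of either sign has a pivot in $(\lambda_-,\lambda_+)$ satisfying \eqref{eq:pivot}. Sums of profiles form a dense subspace of $H_0^1(0,\pi)$, because $\sin j\vartheta$ is the difference of the positive functions $\sin j\vartheta+(j+1)\sin\vartheta$ and $(j+1)\sin\vartheta$. A dense subspace remains dense after intersection with a closed subspace of finite codimension. We may therefore approximate $\sum_{j>d}f_j\sin j\vartheta$ by a sum $h=\sum_lh^{(l)}$ with $h_1=\cdots=h_d=0$. By \eqref{eq:chebyshev}, $\sigma(h)$ is then arbitrarily close to $\sigma_{0,d}$.

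Let $\Gamma^\circ_{jl}:=\int jx^{j-1}h^{(l)}\,dx$ for $1\le j\le d$. By \eqref{eq:chebyshev}, $\Gamma^\circ\mathbf 1=0$. After appending pairs of opposite profiles, which leaves $h$ unchanged, we may assume that $\Gamma^\circ$ has rank $d$. Define
\begin{align*}
\Gamma_{jl}(\omega):=\partial_{V^{(l)}}\Tr S^j,\qquad(c_l)_l:=\mathbf 1-\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma\mathbf 1.
\end{align*}
By \eqref{eq:drift}, $\Gamma\to\Gamma^\circ$ and $c_l\to1$ uniformly near the support of $\tau$. The trace formula in \eqref{eq:drift} and the derivative bound \eqref{eq:derivative} give $\|\nabla\Gamma_{jl}\|\le k^C/p$. Hence $\|\nabla c_l\|\to0$.

The vector $(c_l)_l$ lies in the kernel of $\Gamma$, so the field \eqref{eq:field} preserves $\Tr S,\ldots,\Tr S^d$ exactly. It also preserves $y$ and enlarges $\K_r$, by Lemmas~\ref{lem:invariants} and~\ref{lem:monotone}(a). Thus $T_p$ is nondecreasing along the flow, and Lemma~\ref{lem:anti} gives the result.
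\end{proof}

\section{Optimal Spectral Corrections to the TAP Functional}
Here we construct the formulas in Theorems~\ref{thm:upper} and~\ref{thm:moments}. The idea is to use the smallest eigenvalues of $S$, which a maximization over subspaces can find, to predict the whole log-determinant.

We use the central limit theorem for real Wishart matrices \cite[Theorem~4.2]{LP}, with its variance written in the Chebyshev basis. For $u\in C_c^\infty(\R)$,
\begin{align*}
\Tr u(S)-\E\Tr u(S)\xrightarrow{d}N(0,\mathcal V(u)),\qquad\mathcal V(u):=\frac12\sum_{j\ge1}ju_j^2,
\end{align*}
where $u=\sum_ju_j\cos j\vartheta$ on $[\lambda_-,\lambda_+]$. Since $\|S\|_\op\to\lambda_+$, any smooth function on $[0,\infty)$ can be truncated to fit this statement. By Lemma~\ref{lem:expansion}, for every such function $g$ there are deterministic numbers $c_p(g)$ with
\begin{align}
p(F_p^S-F_\TAP)+\frac12\Tr g(S)-c_p(g)\xrightarrow{d}N\left(0,\tfrac14\mathcal V(f-g)\right).\label{eq:corrected}
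\end{align}

\begin{lem}[A monotone predictor]\label{lem:predictor}
Let $(1-\alpha)_+<\kappa\le1$ and $\varepsilon>0$. There are $\gamma<\gamma_\kappa$ and a smooth nondecreasing function $g$ on $[0,\infty)$, vanishing on $[\gamma,\infty)$, such that $\mathcal V(f-g)\le4\sigma_\kappa^2+\varepsilon$.
\end{lem}

\begin{proof}
Take $K=[\gamma_\kappa-2\epsilon,\lambda_++\epsilon]$ with $\epsilon>0$ small. Let $\phi(z)$ be the solution of the second equation in \eqref{eq:joukowski} with $|\phi|\ge1$, and set
\begin{align*}
u_\star(z):=2\log\left|1+\rho_K/\phi(z)\right|.
\end{align*}
This function is continuous on $\mathbb C$, harmonic off $K$, and equal to $f-f_0$ on $K$. By conformal invariance, its Dirichlet integral is $\pi\sum_jjf_j^2=-4\pi\log(1-\rho_K^2)$.

Define $g_\star:=f-f_0-u_\star$ on $(-\Delta,\min K]$, and $g_\star:=0$ to the right. For $x$ to the left of $K$, write $\phi(x)=-s$. Then $s\in(1,1/\rho_K)$ decreases with $x$, and \eqref{eq:joukowski} gives
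\begin{align*}
g_\star(x)=\log\frac{1-\rho_Ks}{1-\rho_K/s}.
\end{align*}
Hence $g_\star$ is nondecreasing.

Convolve $g_\star$, $u_\star$ and $f$ in the real direction with a smooth probability density supported in $(-\epsilon',\epsilon')$, where $\epsilon'<\min\{\epsilon,\Delta\}$. Call the results $g$, $\bar u$ and $\bar f$. The function $g$ is smooth and nondecreasing, and it vanishes beyond $\gamma:=\gamma_\kappa-\epsilon$. On $[\lambda_-,\lambda_+]$,
\begin{align*}
f-g=f_0+\bar u+(f-\bar f).
\end{align*}
The quantity $2\pi\mathcal V(\bar u)$ is the Dirichlet integral of the bounded harmonic extension of $\bar u|_{[\lambda_-,\lambda_+]}$. By Dirichlet's principle it is at most the Dirichlet integral of $\bar u$, which by convexity is at most that of $u_\star$. Thus $\mathcal V(\bar u)\le-2\log(1-\rho_K^2)$. Now $\sqrt{\mathcal V}$ is a seminorm, $\mathcal V(f-\bar f)\to0$ as $\epsilon'\downarrow0$, and $\rho_K\to\rho_\kappa$ as $\epsilon\downarrow0$. This proves the lemma.
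\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\kappa\le(1-\alpha)_+$, then $\gamma_\kappa=\lambda_-$ and $\mathcal V(f)=4\sigma_\kappa^2$. Apply \eqref{eq:corrected} with $g=0$. The sequence $c_p(0)$ is bounded because $p(F_p^S-F_\TAP)$ is tight \cite{LY}.

Otherwise take $g$ and $\gamma$ from Lemma~\ref{lem:predictor}, extend $g$ by the constant $g(0)$ to the negative axis, and define
\begin{align*}
\Phi_p(y,S_0,b_0):=\Phi_\TAP(y,S_0,b_0)-\frac1{2p}\Tr g(S_0)+\frac{c_p(g)}p.
\end{align*}
By Weyl's inequality, its Lipschitz constant is bounded in $p$. The function $-g$ is nonnegative and nonincreasing, so Cauchy interlacing gives $-\Tr g(S_0)\le-\Tr g(S)$ on $\K_r(S,b)$. Hence
\begin{align*}
T_p\le F_\TAP-\frac1{2p}\Tr g(S)+\frac{c_p(g)}p.
\end{align*}
With probability tending to one, at most $r-1$ eigenvalues of $S$ lie below $\gamma$. Equality then holds, as we see by choosing a subspace that contains their eigenvectors and a TAP maximizer. By \eqref{eq:corrected}, $p(F_p^S-T_p)$ has a centered Gaussian limit with variance at most $\sigma_\kappa^2+\varepsilon/4$. The variance is at least $\sigma_\kappa^2$ by Theorem~\ref{thm:lower}, or trivially if $\kappa=1$. Let $\varepsilon=\varepsilon_p\to0$ slowly enough that convergence persists and the Lipschitz constants stay polynomially bounded.
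\end{proof}

\begin{proof}[Proof of attainment in Theorem~\ref{thm:moments}]
Let $g$ be the polynomial equal to $\sum_{j\le d}f_j\cos j\vartheta$ on $[\lambda_-,\lambda_+]$. Then $T_p:=F_\TAP-\Tr g(S)/(2p)+c_p(g)/p$ is an allowed formula of rank one. Since $\mathcal V(f-g)=4\sigma_{0,d}^2$, the claim follows from \eqref{eq:corrected}.
\end{proof}

\appendix
\section{Constant-Order Expansion of the Free Energy}\label{app:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $\Sigma:=\Delta(S+\Delta)^{-1}$ and $a_\Delta:=(S+\Delta)^{-1}X^\top Y$. Let $E_p\in(0,1)$ solve $1/E_p=1+\alpha_p/(\alpha_p\Delta+E_p)$. Its limit is $E=\int\Delta/(x+\Delta)\,d\mu$. Since $\|a_\Delta\|^2/p=m'(-\Delta)$, we set
\begin{align*}
\zeta:=\sqrt p\left(m'(-\Delta)-1+E_p\right).
\end{align*}
The ridge optimum of \cite{LY} is $R_p=C_p-(y-m(-\Delta))/(2\Delta)$, with $C_p$ deterministic. We use the following facts from \cite[Sections~2--3 and Appendices~A and~C]{LY}.
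\begin{enumerate}
\item[(1)] Let $\varrho$ be the density of $\|\beta\|^2$ for $\beta\sim N(a_\Delta,\Sigma)$, given the data. Then $p(F_p^S-R_p)-\log\varrho(p)+\frac12\Tr f(S)$ is deterministic.
\item[(2)] For $\|a_\Delta+u\|<\sqrt p$,
\begin{align*}
p\left(R_p-f_\TAP(a_\Delta+u)\right)=\frac12u^\top\Sigma^{-1}u+pH_p\left(\|a_\Delta+u\|^2/p\right),
\end{align*}
where $H_p$ has a double zero at $1-E_p$ and $2H_p''(q)=(1-q)^{-2}-\alpha_p(\alpha_p\Delta+1-q)^{-2}$.
\item[(3)] We have $\zeta=O_P(1)$ and, for i.i.d.\ designs, $\Tr\Sigma=pE_p+O_P(1)$. All TAP maximizers are within $O_P(1)$ of $a_\Delta$.
\item[(4)] Put $s_p:=(2\Tr\Sigma^2+4a_\Delta^\top\Sigma a_\Delta)/p$. When $\|X\|_\op$ and $\|a_\Delta\|/\sqrt p$ are bounded, the conditional characteristic function of $(\|\beta\|^2-\|a_\Delta\|^2-\Tr\Sigma)/\sqrt p$ equals $\exp\{-s_pt^2/2+O(|t|^3/\sqrt p)\}$ for $|t|\le c\sqrt p$. Its modulus is at most $(1+ct^2/p)^{-p/4}$ for all $t$.
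\end{enumerate}

Let $E^{(2)}:=\int\Delta^2/(x+\Delta)^2\,d\mu$. We have $\E[a_\Delta a_\Delta^\top\mid X]=I-\Sigma$ when $\beta^\star$ is uniform. Moreover, $a_\Delta^\top\Sigma a_\Delta$ is a quadratic form of bounded operator norm in $(\beta^\star,W)$, so its conditional variance is $O(p)$. Therefore
\begin{align*}
s_p\xrightarrow{\Prob}s:=2E^{(2)}+4\left(E-E^{(2)}\right)>0.
\end{align*}
By (3), $(\|a_\Delta\|^2+\Tr\Sigma-p)/\sqrt p=\zeta+o_P(1)$. Fourier inversion and dominated convergence in (4) give
\begin{align*}
\sqrt p\,\varrho(p)=(2\pi s)^{-1/2}e^{-\zeta^2/(2s)}+o_P(1).
\end{align*}
Since $\zeta$ is tight, we may take logarithms. By (1), the expansion of $pF_p^S$ holds with $\Theta_p:=pR_p-\zeta^2/(2s)$.

For the TAP optimum, put $A:=E^{-2}-\alpha(\alpha\Delta+E)^{-2}$, the limit of $2H_p''(1-E_p)$. Differentiating the fixed-point equation in $\Delta$ gives $A\,\partial_\Delta E=\alpha^2(\alpha\Delta+E)^{-2}$. Differentiating the integral for $E$ gives $E^{(2)}=E-\Delta\,\partial_\Delta E$. Hence
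\begin{align*}
AE^{(2)}=\frac1E-\frac{\alpha}{\alpha\Delta+E}=1.
\end{align*}
Uniformly for $u$ in a ball of fixed radius, the right side of (2) is thus
\begin{align*}
\frac12u^\top\Sigma^{-1}u+\frac1{4E^{(2)}}\left(\zeta+\frac{2\langle a_\Delta,u\rangle}{\sqrt p}\right)^2+o_P(1).
\end{align*}
The minimizer of this quadratic has norm $O_P(1)$, and so do the exact minimizers by (3). Minimizing gives
\begin{align*}
p(R_p-F_\TAP)=\frac{\zeta^2}{2\left(2E^{(2)}+4a_\Delta^\top\Sigma a_\Delta/p\right)}+o_P(1)=\frac{\zeta^2}{2s}+o_P(1),
\end{align*}
which is the remaining claim.
\end{proof}

\section{Localization and the Score of the Flow}\label{app:flow}
We use the inequality $\|g(S)-g(S')\|_F\le\operatorname{Lip}(g)\|S-S'\|_F$ for symmetric matrices. Markov's inequality for polynomials gives $\operatorname{Lip}(\chi_j)\le Ck^2$. On the convex set $\{\|X\|_\op\le C,\ \|W\|\le C\sqrt p\}$, each object $O$ among $X$, $S$, $b$, $\chi(S)$, $\widetilde\chi(S)$ and $B$ therefore satisfies
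\begin{align}
\|O\|_\op\le k^C,\qquad\|dO\|_F\le k^Cp^{-1/2}\|d\omega\|.\label{eq:derivative}
\end{align}
These bounds are stable under products of a fixed number of factors. Where $B^\top B\succeq k^{-24}I_k$, they also hold for $(B^\top B)^{-1}$, $\Pi$, $P$ and $pv$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The Kolmogorov distance between $\widehat\mu$ and the Marchenko--Pastur law with parameter $\alpha_p$ is $O_P(p^{-1/8})$ \cite{BMY}. Divide each interval $J$ into $k^3$ equal cells. With probability tending to one, every cell $I$ contains at least $cpk^{-3}$ eigenvalues. If $e_i$ are the left singular vectors of $X$, then $w_i=\lambda_i\langle e_i,Y\rangle^2/p$. Given $X$, the variables $\langle e_i,Y\rangle$ are independent Gaussians of variance $\Delta$. A noncentral chi-square variable stochastically dominates a central one. A lower-tail bound and a union bound thus give $b^\top\mathbf 1_I(S)b\ge ck^{-3}$ for all cells, with probability tending to one.

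Let $\mathcal G$ be the set of $\omega$ for which these cell bounds hold, the Kolmogorov distance is at most $p^{-1/9}$, $\|X\|_\op\le C$, and $\|W\|\le C\sqrt p$. This set is bounded, and $\Prob(\mathcal G)\to1$ for large $C$.

For a unit vector $x\in\R^k$, the polynomial $u=\sum_jx_j\mathsf T_j$ satisfies $\sup_J|u|\ge2^{-1/2}$ by orthogonality. By Markov's inequality, $|u|\ge1/3$ on a subinterval of $J$ of length $ck^{-2}$. Its middle third contains a cell, and $\chi\ge ck^{-10}$ there. Hence $\|Bx\|^2\ge ck^{-23}$ on $\mathcal G$.

Moving $\omega$ by distance at most $3$ from $\mathcal G$ changes each eigenvalue of $S$ by $O(p^{-1/2})$, and it changes $B$ by at most $k^Cp^{-1/2}$. It also changes $b^\top g(S)b$ by $O(p^{-1/2})$ for a fixed Lipschitz $g$. Thus (i)--(iii) hold on the $3$-neighborhood of $\mathcal G$. For (iii), take $0\le g\le\mathbf 1_I$ with $g=1$ on the middle third of $I$. Finally, let $\tau$ be a mollification of $\min\{1,(2-\operatorname{dist}(\cdot,\mathcal G))_+\}$ at radius $1/2$.
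\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We first remove the projection and the cutoff, and then treat the remaining eigenvalue transport.

\medskip\noindent\textit{Negligible terms.}
For one profile, write $V=V_0+V_1$, where
\begin{align*}
V_0:=\left(\frac{\sqrt n}pX\widetilde\chi(S)\chi(S),\ 0\right),\qquad V_1=\left(-\frac{\sqrt n}pL_1L_2^\top,\ -\frac{v\beta^\star}{\sqrt\Delta}\right).
\end{align*}
Here $L_1:=X\widetilde\chi(S)B(B^\top B)^{-1}\in\R^{n\times k}$ and $L_2:=\chi(S)B\in\R^{p\times k}$. We have $\|V_0\|\le C$ everywhere. On the support of $\tau$, \eqref{eq:derivative} gives $\|V_1\|\le k^Cp^{-1/2}$ and $\|DV_1\|_\op\le k^Cp^{-1}$.

The field $V_1$ is a function of $(L_1,L_2,v\beta^\star)$, so its Jacobian has rank at most $(n+p)k+n$. Hence $\|DV_1\|_F^2\le k^C/p$. Gaussian integration by parts gives $\E\delta(A)^2=\E\|A\|^2+\E\Tr\{(DA)^2\}$ for compactly supported $C^1$ fields $A$. It follows that $\E\delta(\tau V_1)^2\le k^C/p$. Furthermore,
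\begin{align*}
\delta(c_l\tau V)=c_l\tau\,\delta(V_0)-c_l\langle V_0,\nabla\tau\rangle+c_l\,\delta(\tau V_1)-\tau\langle V,\nabla c_l\rangle.
\end{align*}
The second term is bounded and vanishes on $\{\tau=1\}$. The last two tend to zero in $L^2$. We show below that $\delta(V_0)$ is bounded in $L^2$. Summing over the profiles then gives
\begin{align*}
\delta(\widetilde V)-\delta\Bigl(\sum_lV_0^{(l)}\Bigr)\longrightarrow0\qquad\text{in }L^1.
\end{align*}

\medskip\noindent\textit{Eigenvalue transport.}
Since $\widetilde\chi\chi=\psi/(2x)$, the field $V_0$ is linear in $\psi$. We may thus let $V_0$ and $\psi=h/\mu'$ correspond to any sum $h$ of profiles. This field fixes the singular vectors and moves $\lambda_i$ at speed $\psi(\lambda_i)/p$. The nonzero eigenvalues are independent of the singular vectors and have density proportional to
\begin{align*}
\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(|n-p|-1)/2}e^{-n\lambda_i/2}.
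\end{align*}
Write $\psi[x,x']:=(\psi(x)-\psi(x'))/(x-x')$, extended continuously to the diagonal. Compute the divergence with respect to this density, and include the zero eigenvalues in $\widehat\mu$. We obtain
\begin{align*}
\delta_0:=\delta(V_0)={}&p\int\left(\frac{\alpha_p}2-\frac{\alpha_p-1}{2x}\right)\psi(x)\,d\widehat\mu(x)-\frac p2\iint\psi[x,x']\,d\widehat\mu(x)\,d\widehat\mu(x')\\
&+\frac12\int\left(\frac{\psi(x)}x-\psi'(x)\right)d\widehat\mu(x).
\end{align*}
Differentiating along $V_0$ gives
\begin{align*}
\partial_{V_0}\delta_0=\int\psi(x)\,\frac{d}{dx}\left\{\left(\frac{\alpha_p}2-\frac{\alpha_p-1}{2x}\right)\psi(x)-\int\psi[x,x']\,d\widehat\mu(x')\right\}d\widehat\mu(x)+O(p^{-1}).
\end{align*}
All integrands are bounded and continuous. The expression is therefore uniformly bounded, and it converges in probability to the same expression with $(\alpha,\mu)$ in place of $(\alpha_p,\widehat\mu)$. On $(\lambda_-,\lambda_+)$, the Marchenko--Pastur law satisfies
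\begin{align*}
\mathrm{p.v.}\int\frac{d\mu(x')}{x-x'}=\frac\alpha2-\frac{\alpha-1}{2x}.
\end{align*}
The limit of the term in braces is thus $\mathcal Hh(x)$ on this interval. Hence $\partial_{V_0}\delta_0\to\mathcal I(h)$ in $L^1$.

Integration by parts now gives $\E\delta_0^2=\E\,\partial_{V_0}\delta_0\le C$, as required above. It also gives
\begin{align*}
\frac d{dt}\E e^{it\delta_0}=-t\,\E\left[e^{it\delta_0}\partial_{V_0}\delta_0\right]=-t\,\mathcal I(h)\,\E e^{it\delta_0}+o(1),
\end{align*}
locally uniformly in $t$. Therefore $\delta_0\xrightarrow{d}N(0,\mathcal I(h))$. Together with the $L^1$ approximation, this proves both assertions.
\end{proof}

\section{Common Isotropic Subspaces}\label{app:amer}
We prove Amer's theorem by the classical method of degree descent, in the manner of Cassels and Pfister. No novelty is claimed for this argument.

\begin{proof}[Proof of Amer's theorem]
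Let $H$ be the underlying real space. Write $\mathsf B=\mathsf B_1-z\mathsf B_0$ for the bilinear form of $q_1-zq_0$. Let $\mathcal L$ be an $r$-dimensional subspace over $\R(z)$ on which $\mathsf B$ vanishes.

The module $\mathcal L\cap H[z]$ is a direct summand of $H[z]$. Choose a basis $v_1,\ldots,v_r$ of it whose degrees $d_i$ have the smallest sum $d(\mathcal L)$. The leading coefficients $e_i$ are linearly independent, since otherwise an elementary operation would lower a degree. The wedge $v_1\wedge\cdots\wedge v_r$ thus has degree $d(\mathcal L)$. Its coordinates have no common factor, so every nonzero polynomial vector in $\bigwedge^r\mathcal L$ has degree at least $d(\mathcal L)$.

Choose $\mathcal L$ to minimize $d(\mathcal L)$. If this number is zero, the $v_i$ span the required real subspace. Otherwise suppose that $d_1\ge1$, and put $e:=e_1$ and $t_i:=\mathsf B(v_i,e)$. The top coefficient of $\mathsf B(v_i,v_1)=0$ gives $\mathsf B_0(e_i,e)=0$. Hence $\deg t_i\le d_i$, and $\mathsf B(e,e)=q_1(e)$ is constant. The coefficient of $z^{2d_1}$ in $\mathsf B(v_1,v_1)=0$ shows that the coefficient of $z^{d_1}$ in $2t_1$ is $q_1(e)$. Consider
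\begin{align*}
\Omega:=q_1(e)\,v_1\wedge\cdots\wedge v_r-2\sum_{i=1}^rt_i\,v_1\wedge\cdots\wedge v_{i-1}\wedge e\wedge v_{i+1}\wedge\cdots\wedge v_r.
\end{align*}
Both $q_1(e)v_1-2t_1e$ and $v_1\wedge e$ have degree less than $d_1$. Therefore $\deg\Omega<d(\mathcal L)$.

If $q_1(e)\ne0$, then $\Omega/q_1(e)$ is the wedge of the images of the $v_i$ under the $\mathsf B$-orthogonal reflection in $e$. If $q_1(e)=0$ and some $t_i\ne0$, then $e\notin\mathcal L$, and $\Omega$ is a nonzero top wedge of $(\mathcal L\cap e^\perp)+\R(z)e$. If $q_1(e)=0$ and all $t_i$ vanish, replace $v_1$ by $e$; the vectors remain independent because their leading coefficients are unchanged. In each case we obtain an $r$-dimensional subspace on which $\mathsf B$ vanishes and whose degree is smaller than $d(\mathcal L)$. This contradicts minimality.
\end{proof}

\end{document}
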